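# NEWTON'S METHOD WITHOUT A PRIORI BOUNDS FOR COMPLEX POLYNOMIAL PROBLEMS WITH EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications* (2020). Primary 49M15, 65H10, 65Y20; Secondary 14N07.

*Key words and phrases.* Newton method, constrained problems, global complexity, tensor decomposition.

**1. Introduction.** In this paper we estimate the work which Newton's method needs when no good starting point is known and solutions may escape to infinity. Our point of departure is Tapia's problem [21]

$$Q(x)\in M;\quad\text{subject to }\delta_i(x)=0,\quad i=1,\dots,m, \tag{1.1}$$

where $M$ is a subspace of dimension $m$. Tapia replaces (1.1) by an equation with the same solutions, called a normalization, and lets this equation change from one iteration to the next. His convergence theory is set in normed linear spaces and is local. We restrict ourselves to polynomial data on $\mathbb C^n$ and obtain global results. They are expressed through the following number.

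DEFINITION 1.1. A solution of $n$ equations in $n$ unknowns is *regular* if the Jacobian matrix is nonsingular there. A system $S$ of $k\le n$ polynomials on $\mathbb C^n$ is *independent* if its gradients are linearly independent at some point. Let $g(S)$ be the greatest number of regular solutions that can be obtained by prescribing the values of the members of $S$ and of $n-k$ linear forms. The *exchange ratio* of an independent system is

$$\varrho(S)=\sum_{f\in S}\frac{g(S\setminus f)}{g(S)}. \tag{1.2}$$

Thus $\varrho$ records how the number of solutions changes when one equation is exchanged for a linear constraint. It can be small although the counts themselves are exponentially large. We prove three things.

(A) For every independent system with Gaussian integer coefficients and every Gaussian rational right-hand side, a randomized Newton method reaches residual $\varepsilon$ in expected time polynomial in the size of the data, in $\varrho$ and in $\log(1/\varepsilon)$ (§4). No start system, properness assumption or condition number is involved.

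(B) Let $Q:\mathbb C^n\to\mathbb C^n$ have degree $d$ and $\det Q'\not\equiv0$. If $M$ and $m$ affine constraints are in general position, then (1.1) has a normalization with $\varrho\le n^2d^{\,n/(m+1)}$. Hence (A) gives polynomial time whenever $m/n$ is bounded below. The exponent $n/(m+1)$ has the right order, since there are examples in which every approximate solution has $d^{\,n/(m+1)-1}$ binary digits (§5). The same upper bound holds for interpolation by any polynomial model at general nodes, with $m$ the number of conditions by which one stays below its capacity.

(C) Every $p\times p\times p$ tensor with Gaussian rational entries can be approximated within $\varepsilon$ by a sum of $(\tfrac13+o(1))p^2$ complex tensors of rank one, in expected time polynomial in the input length and $\log(1/\varepsilon)$. The constant $\tfrac13$ cannot be lowered. We obtain the optimal constant for every fixed order at least three, and also for Waring's problem for forms (§6).

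All solutions are complex, and accuracy refers to the residual except in Theorem 4.1(ii). The polynomials in our time bounds have large degrees, which we have not tried to reduce.

The closest earlier complexity results concern Smale's seventeenth problem. Beltrán and Pardo [4], Bürgisser and Cucker [5] and Lairez [12] give average, smoothed or condition-based bounds. Bürgisser, Cucker and Lairez [6] treat random structured systems. These theories work in projective space and do not cover systems such as those in (C), which have whole varieties of zeros at infinity. For sparse systems an analogue of the numerator of (1.2) occurs, together with condition numbers, in Malajovich [16]. For tensors, diagonalizing the slices in pairs gives about $p^2/2$ terms (cf. [3]), and we know of no earlier polynomial-time method with a smaller constant. The method of [14] concerns random tensors of rank up to about $p^{3/2}$. Homotopy methods have been used at the generic rank [9], without a polynomial bound.

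Several of our tools are borrowed. Comparing the heights of $x$ and $P(x)$ off a hypersurface is familiar in Diophantine geometry [8], [19], and Habegger [8] uses Siu's inequality for this purpose. Proposition 3.1 is an archimedean inequality of that kind with explicit constants, obtained in the spirit of Siegel's lemma. We follow the Newton homotopy (see [20]) with a series predictor (cf. [22]), along a path drawn by Muller's walk on spheres [17]. Proposition 5.1 is a case of the known reverse Khovanskii–Teissier inequality [7], [11].

**2. Normalization of problem (1.1) and the number of solutions.** Let $Q:\mathbb C^n\to\mathbb C^n$ and write $M=\ker B$, where $B$ has $n-m$ rows. Then

$$P(x)=(BQ(x),\delta_1(x),\dots,\delta_m(x)) \tag{2.1}$$

is a normalization of (1.1). Its Newton correction $h$ solves $Q(x)+Q'(x)h\in M$ and $\delta_i(x)+\delta_i'(x)h=0$, as does the correction in [21, §3]. From now on we study $P(x)=y$ for an arbitrary $y$.

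Vectors carry the maximum norm. For a polynomial $s$, we write $|s|_1$ and $|s|_2$ for the $\ell_1$ and $\ell_2$ norms of its coefficients. Input polynomials are lists of monomials with Gaussian integer coefficients, right-hand sides are Gaussian rational, and $\varepsilon$ is a negative power of $2$. The *size* $L$ is an upper bound for the length of the data and for $n$, the degree $d$, $\log|P_i|_1$ and $\log\|y\|$. Time means bit operations.

Regular solutions persist under small perturbations, so their number is lower semicontinuous in the coefficients. The number $g(S)$ is unchanged by invertible linear transformations of the unknowns or of the members of $S$. If $S$ is independent and has degree at most $d$, Bézout's theorem gives

$$1\le g(S)\le d^{|S|}. \tag{2.2}$$

PROPOSITION 2.1. *Let $P_\theta(x)$ consist of $n$ polynomials of degree at most $c$ in $(x,\theta)$, $x\in\mathbb C^n$. Suppose that the greatest number of regular solutions of $P_\theta(x)=y$, over all $y$ and $\theta$, is $N\ge1$. Then there is a nonzero polynomial $G(y,\theta)$ of degree at most $nc^{n+1}$ such that there are $N$ regular solutions wherever $G\ne0$.*

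PROOF. By Jelonek's theorem [10], a polynomial self-map of a complex affine space with dense image is proper over the complement of a hypersurface whose degree is at most the product of the degrees of the components. Apply this to

$$(x,\theta,w)\mapsto(P_\theta(x),\ \theta,\ w\det P_\theta'(x)).$$

Over points with nonzero last coordinate this map is locally invertible, and preimages correspond to regular solutions. After removal of the hypersurface it is therefore a finite covering of a connected dense set. By semicontinuity it has $N$ sheets. Now fix a nonzero value of the last coordinate at which the equation of the hypersurface does not vanish identically. ∎

We call $\theta$ *general* if $g(P_\theta)=N$. The other values of $\theta$ lie in a hypersurface of degree at most $nc^{n+1}$. By the Schwartz–Zippel lemma, a vector drawn uniformly from a grid $\{1,\dots,T\}\times\dots\times\{1,\dots,T\}$ is general with probability at least $1-nc^{n+1}/T$. Thus random integers with polynomially many digits suffice.

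We next express $g$ by intersection numbers. Given an independent system $I$, take the closure of its graph in $\mathbb P^n\times(\mathbb P^1)^I$, and let $X$ be the associated normal variety. It is irreducible and projective, and contains $\mathbb C^n$ as an open set. Let $A$ be the pullback of the hyperplane at infinity of $\mathbb P^n$. For $f\in I$ let $H_f$ be the pullback of $\infty$ from the corresponding factor. These Cartier divisors do not meet $\mathbb C^n$. They are base point free, hence nef, and $H_f^2=0$. We have

$$g(S)=A^{n-|S|}\prod_{f\in S}H_f,\qquad S\subset I. \tag{2.3}$$

Indeed, pullbacks of general hyperplanes and points have no common point in $X\setminus\mathbb C^n$, which has dimension less than $n$, and they meet transversally in $\mathbb C^n$. By Proposition 2.1 the general count is the greatest one.

We use two standard facts about nef Cartier divisors $F,F'$ on an irreducible projective variety of dimension $j$. They are the asymptotic Riemann–Roch formula [13, Corollary 1.4.41] and Siu's inequality [13, Theorem 2.2.15 and Example 2.2.33]:

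$$\dim H^0(\nu F)=F^j\nu^j/j!+O(\nu^{j-1}), \tag{2.4}$$

$$\limsup_{\nu\to\infty}\frac{\dim H^0(\nu(F-F'))}{\nu^j/j!}\ \ge\ F^j-jF^{j-1}F'. \tag{2.5}$$

**3. A substitute for an a priori bound.** A bound on $P(x)$ need not imply any bound on $x$. We show that it does so except where one auxiliary polynomial is very small. This polynomial will never be computed. Let $\mathbb T^n$ be the torus $|x_1|=\dots=|x_n|=1$ with its uniform probability measure.

PROPOSITION 3.1. *Let $P$ be an independent system of $n$ polynomials on $\mathbb C^n$, with Gaussian integer coefficients and size $L$. Let $\kappa\ge2\varrho(P)$ be an integer. There is a function $\psi=a\log|s|+a'$, with $a>0$ and $s$ a nonzero polynomial, which has nonnegative mean on $\mathbb T^n$ and satisfies*

$$\log^+\|x\|+\psi(x)\le\kappa\bigl(n\log^+\|P(x)\|+19n^2L\bigr),\qquad x\in\mathbb C^n. \tag{3.1}$$

PROOF. Construct $X$ for $I=P$, and put $N=g(P)$ and $H=\sum_{f\in P} H_f$. By (2.3),

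$$H^n=n!\,N,\qquad nH^{n-1}A=\varrho(P)H^n.$$

For a positive integer $\nu$ let

$$q=\kappa\nu,\qquad V=H^0(qH),\qquad W=H^0(qH-\nu A).$$

These are spaces of polynomials, since the divisors do not meet $\mathbb C^n$. By (2.4) and (2.5), along a sequence $\nu\to\infty$,

$$\dim V=(1+o(1))Nq^n,\qquad \dim W\ge(\tfrac12-o(1))Nq^n. \tag{3.2}$$

Since $1,x_1,\dots,x_n\in H^0(A)$, for each $s\in W$ the polynomials $s,x_1^\nu s,\dots,x_n^\nu s$ belong to $V$.

We first span almost all of $V$ by polynomials with Gaussian integer coefficients. The field $\mathbb C(x)$ has degree $N$ over $\mathbb C(P)$ and has a basis of monomials $\mu_1,\dots,\mu_N$. Fix $\nu_0\ge\max\deg\mu_i$ with $H^0(\nu_0(\kappa H-A))\ne0$. Since $X$, $A$ and $H$ are defined over $\mathbb Q(i)$, this space contains a nonzero polynomial $s_0$ with Gaussian integer coefficients. Put $q_0=\kappa\nu_0$ and $b_i=s_0\mu_i\in H^0(q_0H)$. A section on the compact variety $X$ is bounded in any continuous metric, so

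$$|b_i(x)|\le C_0\prod_j\max(1,|P_j(x)|)^{q_0}.$$

The constant $C_0$ may be very large, but it does not depend on $q$.

The polynomials $b_iP^\alpha$ with $0\le\alpha_j\le q-q_0$ lie in $V$ and are linearly independent. Their number is $D=(1+o(1))Nq^n$. Define

$$T:\mathbb C^D\to V,\qquad T\xi=\sum\xi_{i\alpha}b_iP^\alpha,$$

and use the Euclidean norm on $\mathbb C^D$ and $|\cdot|_2$ on $V$. For large $q$,

$$\|T\|\le\sqrt D\,\max_i|b_i|_1\,e^{nqL}\le e^{2nqL}.$$

The matrix of $T$ with respect to the monomials has Gaussian integer entries and independent columns. Hence $\det T^*T\ge1$, and the product of the singular values of $T$ is at least $1$. Put $\Theta=8n(n+1)L$. It follows that at most $D/(4(n+1))$ singular values are smaller than $e^{-\Theta q}$.

Let $V_0$ be the image under $T$ of the span of the singular vectors belonging to the other singular values. Its codimension in $V$ is at most $\bigl(\frac1{4(n+1)}+o(1)\bigr)Nq^n$. Every $v\in V_0$ satisfies

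$$|v(x)|\le C_0\sqrt D\,e^{\Theta q}\,|v|_2\,\max(1,\|P(x)\|)^{nq}. \tag{3.3}$$

The $n+1$ requirements $s,x_1^\nu s,\dots,x_n^\nu s\in V_0$ impose at most $(\frac14+o(1))Nq^n$ linear conditions on $s\in W$. By (3.2) they have a solution with $|s|_2=1$ for some arbitrarily large $q$. Multiplication by a monomial preserves $|\cdot|_2$. Applying (3.3) to all $n+1$ polynomials, we obtain for large $q$

$$\frac1q\log|s(x)|+\frac1\kappa\log^+\|x\|\le n\log^+\|P(x)\|+17n^2L.$$

Finally, $s$ is in the range of $T$, so $\deg s\le2ndq$ for large $q$. Mahler's inequality [15] says that the mean of $\log|s|$ on $\mathbb T^n$ is at least $\log|s|_1-\log2\sum_j\deg_{x_j}s$. Thus the mean of $q^{-1}\log|s|$ is at least $-2n^2L$. Take $\psi=\kappa(q^{-1}\log|s|+2n^2L)$. ∎

**4. Newton's method and its global complexity.**

THEOREM 4.1. *There is a randomized algorithm with the following properties. Its input is an independent system $P$ of $k\le n$ polynomials on $\mathbb C^n$ with Gaussian integer coefficients, a vector $y\in\mathbb Q(i)^k$, and $\varepsilon$.*

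(i) *It returns $x\in\mathbb Q(i)^n$ with $\|P(x)-y\|\le\varepsilon$. Its expected time is bounded by a fixed polynomial in $L$, $\varrho(P)$ and $\log(1/\varepsilon)$.*

(ii) *Suppose that $k=n$ and that every $w$ with $\|w-y\|\le\varepsilon$ has $g(P)$ regular preimages. Then, within a bound of the same form, it can be made to return a point from which Newton's method converges quadratically to an exact solution of $P(x)=y$.*

The proof occupies this section. We begin with $k=n$. Fix an integer $\ell\ge\max(200,L,\log(1/\varepsilon))$ and put

$$\Delta=\det P',\qquad R=e^{\ell^7},\qquad\lambda=\ell^{12},\qquad J=20\lambda,\qquad r_0=e^{-12\lambda}.$$

The entries of $P$, $P'$, $P''$, $\Delta$, $\Delta'$ and $\operatorname{adj}P'$ have degree at most $\ell^2$ and coefficient sum at most $e^{3\ell^2}$. Hence

$$\text{all these quantities have norm at most } e^{\ell^{10}}\text{ on }\|x\|\le5R. \tag{4.1}$$

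PROPOSITION 4.2. *Suppose that*

$$\|\tilde x\|\le4R,\qquad|\Delta(\tilde x)|\ge e^{-2\lambda},\qquad\|P(\tilde x)-w\|\le e^{-10\lambda}. \tag{4.2}$$

*Then Newton's method for $P(x)=w$, started at $\tilde x$, converges quadratically to a solution within $2e^{-7\lambda}$ of $\tilde x$. There is no other solution within $e^{-5\lambda}$. The convergence is uniform in $\tilde x$ and $w$.*

PROOF. We have $\|P'(\tilde x)^{-1}\|\le\beta=e^{3\lambda}$. The first correction has norm at most $\eta=e^{-7\lambda}$, and $P'$ has Lipschitz constant at most $K=e^\lambda$. When $\beta K\eta<\frac12$, the Newton–Kantorovich theorem [18, §12.6] gives quadratic convergence to a solution within $2\eta$, and uniqueness within $1/(\beta K)$. Here $\beta K\eta=e^{-3\lambda}$. ∎

In particular, if $\tilde x$ and $w$ depend holomorphically on a parameter, so does the limit.

Given $x_0\in\mathbb T^n$, put $b=P(x_0)-y$, so that $\|b\|\le2e^\ell$. We shall apply Newton's method to a succession of equations

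$$P(x)=y+e^zb,\qquad z\in\mathbb C. \tag{4.3}$$

For $j=1,2,3$, let $\Omega_j$ be the set of solutions $p=(x,z)$ of (4.3) with

$$\|x\|<jR,\qquad|\Delta(x)|>e^{-\lambda-j},\qquad-3\ell-j<\operatorname{Re}z<j.$$

Through each $p\in\Omega_3$ passes a holomorphic branch $p(\zeta)=(x(\zeta),z+\zeta)$ of solutions. Let $r(p)$ be the radius of the largest open disc about $0$ to which this branch extends with values in $\Omega_3$. The restriction on $\operatorname{Re}z$ gives $2r(p)\le3\ell+6\le\lambda$.

Although $r(p)$ is not known to us, it can be estimated from finitely many Taylor coefficients. Write

$$Z(\zeta)=\left(\frac{x(\zeta)-x}{R},\ \log\frac{\Delta(x(\zeta))}{\Delta(x)},\ \zeta\right)=\sum_{j\ge1}a_j\zeta^j,\qquad \hat r(p)=\min_{1\le j\le J}\|a_j\|^{-1/j}.$$

The last component shows that $\hat r(p)\le1$.

PROPOSITION 4.3. *If $p\in\Omega_2$, then $\|a_j\|\le r_0^{-j}$ for all $j$, and*

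$$r(p)\ge r_0,\qquad \hat r(p)/4\le r(p)\le3\lambda\hat r(p).$$

PROOF. For $|\zeta|\le r_0$, apply Proposition 4.2 with $\tilde x=x$ and $w=y+e^{z+\zeta}b$. The resulting branch stays within $2e^{-7\lambda}$ of $x$. By (4.1) it lies in $\Omega_3$ and satisfies $\|Z\|\le1$. This gives $r(p)\ge r_0$ and, by Cauchy's estimate, $\|a_j\|\le r_0^{-j}$.

On $|\zeta|<r(p)$ we have $\|x(\zeta)\|<3R$ and $\bigl|\log|\Delta(x(\zeta))|\bigr|\le\lambda+3$. Cauchy's estimate, and its version for a function with bounded real part, give $\|a_j\|r(p)^j\le3\lambda$. Hence $r(p)\le3\lambda\hat r(p)$.

For the remaining inequality, let $\xi(\zeta)$ and $v(\zeta)$ be the Taylor polynomials of degree $J$ of $x(\zeta)$ and of the second component of $Z$. For $|\zeta|\le\hat r/2$ we have $\|\xi-x\|\le R$ and $|v|\le1$. Therefore

$$P(\xi(\zeta))-y-e^{z+\zeta}b\qquad\text{and}\qquad\Delta(\xi(\zeta))-\Delta(x)e^{v(\zeta)}$$

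are bounded there by $e^\lambda$. Both vanish to order $J+1$ at $0$. By Schwarz's lemma they are at most $e^\lambda2^{-J}\le e^{-12\lambda}$ on $|\zeta|\le\hat r/4$. On this smaller disc $\|\xi-x\|\le R/3$ and $|v|\le\frac13$, so that $|\Delta(\xi)|\ge e^{-\lambda-5/2}$. Proposition 4.2 now corrects $\xi(\zeta)$ to an exact holomorphic branch through $p$ with values in $\Omega_3$. ∎

DEFINITION 4.4. A *trial* draws $x_0$ uniformly from $\mathbb T^n$ and starts at $p_0=(x_0,0)$. At $p_i=(x_i,z_i)$ it proceeds as follows.

(a) It stops with success if $\operatorname{Re}z_i\le-3\ell$. It is allowed to do so whenever $\operatorname{Re}z_i\le1-3\ell$.

(b) Otherwise it stops with failure if $p_i\notin\Omega_2$ or $i=\lambda^5$. It is allowed to do so whenever $p_i\notin\Omega_1$.

(c) Otherwise it selects a power of two $t_i\in[\hat r(p_i)/32,\hat r(p_i)/8]$. It then draws a new independent $\omega_i$ uniformly from the unit circle and puts $p_{i+1}=p_i(t_i\omega_i)$.

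The latitude in these rules lets all decisions be made from approximate values. By Proposition 4.3,

$$\frac1{96\lambda}\le\frac{t_i}{r(p_i)}\le\frac12,\qquad t_i\le\frac18. \tag{4.4}$$

In particular $p_{i+1}\in\Omega_3$.

PROPOSITION 4.5. *A trial can be carried out in time polynomial in $\ell$, maintaining Gaussian rational points $\tilde x_i$ with $\|\tilde x_i-x_i\|\le r_0$. On success, $\|P(\tilde x_i)-y\|\le\varepsilon$.*

PROOF. We regard the arguments of the coordinates of $x_0$ and of the $\omega_i$ as given by infinite strings of random bits, which are read only as far as needed. The $t_i$ are known exactly. Hence $b$ and $z_i=\sum_{j<i}t_j\omega_j$ can be found to polynomially many digits in polynomial time. Together with $\tilde x_i$ and (4.1), this suffices for (a) and (b).

Suppose the trial continues. For $|\zeta|\le r_0$ the point $\tilde x_i$ satisfies (4.2) with $w=y+e^{z_i+\zeta}b$, and Newton's method converges to $x(\zeta)$. It gives $O(\lambda^2)$ digits in $O(\log\lambda)$ iterations. Rounding to $O(\lambda^2)$ digits is harmless, because the Newton map contracts near the solution and the inverses involved have norm $e^{O(\lambda)}$.

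In this way compute $x_i$, and the values of $Z$ at $2J$ equally spaced points of $|\zeta|=r_0^2$, with error at most $r_0^{2J+2}$. Recover $a_1,\dots,a_J$ by the discrete Fourier transform. The error in $a_j$ is at most

$$r_0^2+\sum_{h\ge1}\|a_{j+2Jh}\|\,r_0^{4Jh}\le r_0^2+2r_0^J\le2r_0^2 .$$

Since $\hat r\le1$, these values determine $\hat r$ within a factor $1.1$, and $t_i$ can be selected.

Now evaluate the computed Taylor polynomial of $x(\zeta)$ at $t_i\omega_i$. By Cauchy's estimate and (4.4), the truncation error is at most $3R2^{-J}\le e^{-13\lambda}$. The errors in the coefficients contribute at most $2(J+1)Rr_0^2$. After rounding we therefore have an admissible $\tilde x_{i+1}$.

On success the residual is at most $2e^\ell e^{1-3\ell}+e^\lambda r_0\le e^{-\ell}\le\varepsilon$. ∎

PROPOSITION 4.6. *If $P$ is independent and $\ell\ge\varrho(P)$, a trial succeeds with probability at least $1/(4\ell)$.*

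PROOF. All processes below are stopped when the trial ends. Given the past, the next point is uniform on a circle inside a disc on which the branch is holomorphic. Thus harmonic functions along the branches give martingales, and superharmonic functions give supermartingales. We use the fact that a nonnegative supermartingale of initial mean $\mu$ ever reaches a level $c$ with probability at most $\mu/c$. There are four causes of failure.

*The point becomes large.* Take $\psi$ from Proposition 3.1 with $\kappa=2\ell$, and put $U=\ell^5-\psi$. By (3.1),

$$U(x)\ge\log^+\|x\|\quad\text{whenever }\|P(x)\|\le e^{2\ell}. \tag{4.5}$$

This applies at every point of the trial. Since $U$ is superharmonic along holomorphic curves, $U(x_i)$ is a nonnegative supermartingale, and its initial mean is at most $\ell^5$. Outside an event of probability $\ell^{-2}$ we therefore have $U(x_i)<\ell^7$, and hence $\|x_i\|<R$, throughout.

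*The determinant becomes small.* By (4.1), $\ell^{10}-\log|\Delta(x_i)|$ is a nonnegative martingale. The mean of $\log|\Delta|$ on $\mathbb T^n$ is nonnegative. Indeed, Jensen's formula, applied in one variable after another, bounds it below by the logarithm of the modulus of a nonzero coefficient. So $|\Delta(x_i)|\le e^{-\lambda}$ occurs with probability at most $\ell^{-2}$.

*The trial is too long.* Put $u(p)=\log(\lambda/r(p))\ge0$. Fix $p\in\Omega_2$ and write $r=r(p)$. By maximality of $r$ and compactness, there is a point $\zeta_*$ with $|\zeta_*|=r$ across which the branch does not extend with values in $\Omega_3$. Then $r(p(\zeta))\le|\zeta-\zeta_*|$ for $|\zeta|<r$. Consequently

$$u(p(\zeta))\ge\log\frac\lambda{|\zeta-\zeta_*|}=u(p)+\operatorname{Re}\sum_{j\ge1}\frac{(\zeta/\zeta_*)^j}{j}\ge0.$$

Squaring and averaging over $|\zeta|=t$, we see that the mean of $u^2$ is at least $u(p)^2+t^2/(2r^2)$. By (4.4), each step increases the conditional expectation of $u^2$ by at least $\frac12(96\lambda)^{-2}$. On the other hand $r(p_{i+1})\ge r(p_i)/2\ge r_0/2$, so $u\le13\lambda$ before and after every step. The expected number of steps is thus at most $2\cdot96^2\cdot13^2\lambda^4$. The probability of making $\lambda^5$ steps is less than $\ell^{-2}$.

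*The residual grows.* The process $\operatorname{Re}z_i$ is a martingale which starts at $0$ and stays above $-3\ell-1$. It reaches $1$ with probability at most $(3\ell+1)/(3\ell+2)$.

If none of these events occurs, the trial succeeds. This has probability at least $1/(3\ell+2)-3\ell^{-2}\ge1/(4\ell)$. ∎

PROOF OF THEOREM 4.1. (i) If $k<n$, adjoin before each trial $n-k$ new random linear forms, with right-hand sides $0$. By Proposition 2.1, integer coefficients with polynomially many digits make the enlarged system $\hat P$ satisfy $g(\hat P)=g(P)$ with probability at least $\frac12$. Deleting $P_j$ from $\hat P$ leaves a system with $g\le g(P\setminus P_j)$. Deleting a linear form leaves one with $g\le g(P)$. Hence in this event $\varrho(\hat P)\le\varrho(P)+n$. Proposition 4.5 holds for every choice of the forms; if $\Delta\equiv0$ the trial fails at once.

Let $\ell_0$ be an integer bound for $200$, $\log(1/\varepsilon)$ and the size of $\hat P$. For $\ell=\ell_0,2\ell_0,4\ell_0,\dots$ perform $8\ell^2$ trials, and stop at the first success. The output is always correct. Once $\ell\ge\varrho(P)+n$, all the trials for that $\ell$ fail with probability at most $e^{-\ell}$. The bound on the expected time follows.

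(ii) We add a last extrapolation to each successful trial. Consider the event in the proof of Proposition 4.6, so that the final point $(x,z)\in\Omega_3$ has $U(x)<\ell^7$. By the hypothesis and the implicit function theorem, the regular preimages form a covering of the ball $\|w-y\|<\varepsilon$. Since $(1+\lambda^2)\|e^zb\|<e^{-\ell}$, the branch $\xi$ defined by

$$P(\xi(\tau))=y+(1+\tau)e^zb,\qquad \xi(0)=x,$$

is holomorphic and regular on $|\tau|\le\lambda^2$.

By (4.5) and superharmonicity, the mean of $\log^+\|\xi\|$ on $|\tau|=\lambda^2$ is less than $\ell^7$. The function $\log^+\|\xi\|$ is subharmonic, so Poisson's formula bounds it by $\ell^7(\lambda+1)/(\lambda-1)$ on $|\tau|\le\lambda$. Thus $\|\xi\|<3R$ there. The harmonic function $\lambda-\log|\Delta(\xi)|$ is then positive on this disc, and at the center it is less than $2\lambda+3$. Harnack's inequality gives $|\Delta(\xi(-1))|\ge e^{-\lambda-8}$.

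Compute the Taylor polynomial of $\xi$ of degree $J$ as in Proposition 4.5. Its value at $-1$ is within $r_0$ of the exact solution $\xi(-1)$, and so satisfies (4.2) for $w=y$ with room to spare. The algorithm accepts the result of a trial only after verifying (4.2). The estimate of the expected time is unchanged. ∎

**5. Nodes and subspaces in general position.** We now bound $\varrho$ without calculating any of the numbers $g$. The reason this is possible is that the ratios in (1.2) are almost monotone, while their products telescope.

PROPOSITION 5.1. *Let $S\subset S'$ and $f\notin S'$, and let $S'\cup f$ be an independent system on $\mathbb C^n$. Then*

$$\frac{g(S)}{g(S\cup f)}\le n\,\frac{g(S')}{g(S'\cup f)}.$$

PROOF. Construct $X$ for $I=S'\cup f$. Let $Y$ be an irreducible component of a general fiber of $X\to(\mathbb P^1)^S$. It has dimension $j=n-|S|$. By Stein factorization, the components of this fiber are general fibers of one morphism onto an irreducible variety. They therefore have the same intersection numbers. Put

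$$C=A^{n-|S'|-1}\prod_{h\in S'\setminus S}H_h .$$

By (2.3), the numbers $A^j$, $A^{j-1}H_f$, $AC$ and $H_fC$ on $Y$ equal $g(S)$, $g(S\cup f)$, $g(S')$ and $g(S'\cup f)$ respectively, each divided by the number of components.

Let $c>j\,g(S\cup f)/g(S)$ be rational. By (2.5), a positive multiple of $cA-H_f$ is effective on $Y$. Its intersection with the product $C$ of nef divisors is nonnegative. Thus $g(S'\cup f)\le c\,g(S')$. Now let $c$ decrease to its lower bound. ∎

PROPOSITION 5.2. *Let $I$ be an independent system of degree at most $d$ on $\mathbb C^n$, and let $E\subset I$ be nonempty. There is an $f\in E$ such that*

$$\frac{g(S)}{g(S\cup f)}\le n\,d^{|I|/|E|}\qquad\text{for every }S\subset I\setminus E.$$

PROOF. Write $E=\{f_1,f_2,\dots\}$ and $I_j=(I\setminus E)\cup\{f_1,\dots,f_j\}$. By (2.2),

$$\prod_{j=1}^{|E|}\frac{g(I_{j-1})}{g(I_j)}=\frac{g(I\setminus E)}{g(I)}\le d^{|I|}.$$

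Some factor, say the $j$th, is at most $d^{|I|/|E|}$. Apply Proposition 5.1 with $S'=I_{j-1}$ and $f=f_j$. ∎

Consider a polynomial model $F(x;t)$ with parameters $x\in\mathbb C^n$, and the interpolation conditions

$$F(x;t_i)=y_i,\qquad i=1,\dots,k. \tag{5.1}$$

The nodes $t_i$ may be vectors. The *capacity* $K$ of the model is the largest $k$ for which the left-hand sides are independent for some nodes. Equivalently, it is the largest $k$ for which, at suitable nodes, (5.1) is solvable for almost all $y$. We call the nodes *general* if they maximize $g$ among all $k$-tuples. Proposition 2.1, with the nodes and the linear forms as parameters, shows that the other tuples lie in a hypersurface. It also shows that random integer nodes with polynomially many digits are general with high probability.

THEOREM 5.3. *Let $F$ have capacity $K$ and degree at most $d$ in $x$, and let $k=K-m$ with $0\le m<K$. For general nodes the system (5.1) has*

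$$\varrho\le n^2d^{K/(m+1)}.$$

*In particular, fix $\alpha>0$. If $F$ and the general nodes are Gaussian integral and $k\le(1-\alpha)K$, then arbitrary Gaussian rational values can be interpolated within $\varepsilon$, with complex parameters, in expected time polynomial in $L$ and $\log(1/\varepsilon)$.*

PROOF. Let $g_j$ be the value of $g$ for $j$ general nodes. Choose $K$ nodes all of whose subtuples are general, and let $I$ be the corresponding system. Proposition 5.2, with $|E|=m+1$ and $S=I\setminus E$, gives

$$g_{k-1}/g_k\le n\,d^{K/(m+1)}. \tag{5.2}$$

For any general $k$-tuple, $\varrho\le kg_{k-1}/g_k$. The last assertion follows from Theorem 4.1. ∎

We return to problem (1.1), with affine constraints whose linear part is the $m\times n$ matrix $\Lambda$. Constant terms are absorbed in the right-hand side.

THEOREM 5.4. *Let $0\le m<n$ and $d\ge2$.*

(i) *Let $Q:\mathbb C^n\to\mathbb C^n$ have degree at most $d$ and $\det Q'\not\equiv0$. For general $(B,\Lambda)$, the system $P=(BQ,\Lambda x)$ has $\varrho(P)\le n^2d^{n/(m+1)}$. If $Q$, $B$ and $\Lambda$ are Gaussian integral, then for every Gaussian rational $y$ a point with $\|P(x)-y\|\le\varepsilon$ is found in expected time*

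$$\bigl(L+\log(1/\varepsilon)\bigr)^{O(1)}\,d^{O(n/(m+1))}.$$

(ii) *If $m+1$ divides $n$, there is such a $Q$, with coefficients $0,\pm1$, having the following property. For every Gaussian integral $B$ outside a hypersurface there is an integer vector $y$, of length polynomial in that of $B$, such that*

$$\|BQ(x)-y\|\le1\quad\text{implies}\quad\log_2\|x\|\ge d^{\,n/(m+1)-1}.$$

Thus the exponent in (i) is optimal up to a constant factor for any method which writes its answer in ordinary positional notation.

PROOF. (i) The model $F(x;t)=\sum t_jQ_j(x)$ has capacity $n$, and the rows of $B$ are nodes. For general $(B,\Lambda)$ we have $g(P)=g_{n-m}$. Deleting a row of $B$ leaves $g\le g_{n-m-1}$, and deleting a row of $\Lambda$ leaves $g\le g_{n-m}$. Now use (5.2) and Theorem 4.1.

(ii) Let $l=n/(m+1)$. Index the unknowns by $0\le a\le m$ and $1\le j\le l$, and put

$$Q_{a1}=x_{a1},\qquad Q_{aj}=x_{aj}-x_{a,j-1}^d\quad(j\ge2).$$

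Then $\det Q'=1$. For $B$ outside a hypersurface, the linear map $w\mapsto(Bw,w_{11},\dots,w_{m1})$ is invertible. Express $w_{01}$ in these coordinates. Some coordinate $(Bw)_i$ must have a nonzero coefficient. Let $y$ be $T$ times the $i$th unit vector, where $T$ is a positive integer.

Suppose $\|BQ(x)-y\|\le1$, and put $\mu=\max_a|x_{a1}|$. The expression for $w_{01}$, and then the inverse of the linear map, give

$$T\le C(1+\mu),\qquad\|Q(x)\|\le C(1+\mu).$$

Here $C\ge1$ is an integer whose length, by Cramer's rule, is polynomial in that of $B$. Take $T=C(1+4C)$. Then $\mu\ge4C$ and $\|Q(x)\|\le\mu^2/2$. For an index $a$ with $|x_{a1}|=\mu$, induction gives $|x_{aj}|\ge\frac12|x_{a,j-1}|^d\ge\mu$. Hence $|x_{aj}|/2\ge(|x_{a,j-1}|/2)^d$, and $|x_{al}|\ge2^{d^{l-1}}$. ∎

**6. Applications to tensors and to Waring's problem.** Fix $d\ge3$. We consider the equations

$$\sum_{j=1}^r v_j^{(1)}\otimes\dots\otimes v_j^{(d)}=Y,\qquad v_j^{(a)}\in\mathbb C^p, \tag{6.1}$$

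for a tensor $Y$, and

$$\sum_{j=1}^r(v_{j1}t_1+\dots+v_{jp}t_p)^d=Y(t) \tag{6.2}$$

for a form $Y$ of degree $d$. Large terms can cancel, so bounded right-hand sides do not bound the unknowns. Moreover the equations are not in general position. Their symmetry will take the place of that hypothesis.

THEOREM 6.1. *For fixed $d\ge3$ there is a randomized algorithm which, given any $Y$ with Gaussian rational entries or coefficients, finds complex vectors satisfying (6.1), respectively (6.2), within $\varepsilon$ in each entry or coefficient. It uses*

$$r=\bigl(1+O((\log p)^{-1/d})\bigr)\frac{p^{d-1}}{d},\qquad\text{respectively}\qquad r=\bigl(1+O((\log p)^{-1/d})\bigr)\frac{p^{d-1}}{d!},$$

*terms. Its expected time is polynomial in $p$, the length of $Y$ and $\log(1/\varepsilon)$. The constants $1/d$ and $1/d!$ cannot be lowered.*

PROOF. We use two known existence theorems in dimension $q\ge6$. Sums of $r$ tensors of rank one are dense in $(\mathbb C^q)^{\otimes d}$ if

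$$r\ge\frac{q^d}{d(q-1)+1}+q \tag{6.3}$$

(Abo, Ottaviani and Peterson [1, Theorem 5.2]). Sums of $r$ powers of linear forms are dense among the forms of degree $d$ in $q$ variables if

$$r\ge\frac1q\binom{q+d-1}{d} \tag{6.4}$$

(Alexander and Hirschowitz [2]). Density implies that the entries, or the coefficients, are an independent system of polynomials in the unknown vectors. We may assume that $p$ is large, since smaller inputs can be padded with zeros. Put $h=\lceil p(\log p)^{-1/d}\rceil$.

*Tensors.* Let $q=p+h-1$, and let $r$ be the least integer satisfying (6.3). It has the asserted size. Let $I$ consist of the $q^d$ entries of a sum of $r$ tensors of rank one in dimension $q$. These are polynomials of degree $d$ in $n=dqr$ unknowns. Let $E$ consist of the entries whose indices are all at most $h$. Then

$$|I|/|E|=(q/h)^d=O(\log p).$$

Let $f\in E$ be given by Proposition 5.2, and let $(i_1,\dots,i_d)$ be its indices. Let $P$ consist of the entries with indices in

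$$\prod_{a=1}^d\bigl(\{i_a\}\cup\{h+1,\dots,q\}\bigr).$$

This is a subarray of side $p$, and it meets $E$ only in $f$. Therefore

$$g(P\setminus f)/g(P)\le n\,d^{|I|/|E|}=p^{O(1)}.$$

Separate permutations of the $d$ index sets are induced by permutations of the unknowns, so they preserve $g$. They act transitively on the pairs consisting of a subarray of side $p$ and one of its entries. The last estimate thus holds for every entry of the leading subarray, whose exchange ratio is therefore $p^{O(1)}$. Apply Theorem 4.1 to this subarray with right-hand side $Y$, and keep the first $p$ coordinates of each vector.

*Forms.* Let $q=p+h-d$, and let $r$ be the least integer satisfying (6.4). Let $I$ consist of the coefficients of a sum of $r$ powers in $q$ variables. Let $E$ consist of the coefficients of the squarefree monomials in the first $h$ variables. Again

$$|I|/|E|=\binom{q+d-1}{d}\Big/\binom hd=O(\log p).$$

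Take $f\in E$ from Proposition 5.2. Restrict the form to the $d$ variables in the monomial of $f$ and the last $q-h$ variables. The coefficient system $P$ of this restriction meets $E$ only in $f$, so $g(P\setminus f)/g(P)=p^{O(1)}$. After a permutation we may suppose that the retained variables are $t_1,\dots,t_p$ and that $f$ is the coefficient of $t_1\cdots t_d$.

It remains to treat the other coefficients. Regard $P(x)$ as a form. For a nonzero form $\phi$ of degree $d$ in $t_1,\dots,t_p$, let $g_\phi$ be the value of $g$ for the problem

$$P(x)-Y\in\mathbb C\phi,$$

that is, for $P$ followed by the quotient map modulo $\phi$. When $\phi$ is a monomial, this amounts to deleting its coefficient from $P$. The number $g_\phi$ is lower semicontinuous in $\phi$. It is also invariant under $GL_p(\mathbb C)$, whose action on forms is induced by a linear action on the unknowns. Every monomial of degree $d$ is a limit of products of $d$ independent linear forms, and these products form the orbit of $t_1\cdots t_d$. Hence $g_\phi\le g(P\setminus f)$ for every monomial $\phi$. It follows that $\varrho(P)=p^{O(1)}$, and Theorem 4.1 applies.

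*Optimality.* The left-hand sides of (6.1) and (6.2) depend on $dpr$ and $pr$ parameters. If $r<p^{d-1}/d$, respectively $r<p^{d-1}/d!$, their values lie in a proper closed algebraic set. A Gaussian rational $Y$ outside this set cannot be approximated arbitrarily well with $r$ terms. ∎

## REFERENCES

1. H. Abo, G. Ottaviani and C. Peterson, *Induction for secant varieties of Segre varieties*, Trans. Amer. Math. Soc. **361** (2009), 767–792.
2. J. Alexander and A. Hirschowitz, *Polynomial interpolation in several variables*, J. Algebraic Geom. **4** (1995), 201–222.
3. M. D. Atkinson and N. M. Stephens, *On the maximal multiplicative complexity of a family of bilinear forms*, Linear Algebra Appl. **27** (1979), 1–8.
4. C. Beltrán and L. M. Pardo, *Smale's 17th problem: average polynomial time to compute affine and projective solutions*, J. Amer. Math. Soc. **22** (2009), 363–385.
5. P. Bürgisser and F. Cucker, *On a problem posed by Steve Smale*, Ann. of Math. (2) **174** (2011), 1785–1836.
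6. P. Bürgisser, F. Cucker and P. Lairez, *Rigid continuation paths II. Structured polynomial systems*, Forum Math. Pi **11** (2023); arXiv:2010.10997.
7. N.-B. Dang, *Degrees of iterates of rational maps on normal projective varieties*, Proc. London Math. Soc. (3) **121** (2020), 1268–1310.
8. P. Habegger, *On the bounded height conjecture*, Int. Math. Res. Not. (2009), 860–886.
9. J. D. Hauenstein, L. Oeding, G. Ottaviani and A. J. Sommese, *Homotopy techniques for tensor decomposition and perfect identifiability*, J. Reine Angew. Math. **753** (2019), 1–22.
10. Z. Jelonek, *The set of points at which a polynomial map is not proper*, Ann. Polon. Math. **58** (1993), 259–266.
11. C. Jiang and Z. Li, *Algebraic reverse Khovanskii–Teissier inequality via Okounkov bodies*, Math. Z. **305** (2023).
12. P. Lairez, *A deterministic algorithm to compute approximate roots of polynomial systems in polynomial average time*, Found. Comput. Math. **17** (2017), 1265–1292.
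13. R. Lazarsfeld, *Positivity in algebraic geometry* I, Springer, Berlin, 2004.
14. T. Ma, J. Shi and D. Steurer, *Polynomial-time tensor decompositions with sum-of-squares*, Proc. 57th IEEE Sympos. Foundations of Computer Science, 2016, 438–446.
15. K. Mahler, *On some inequalities for polynomials in several variables*, J. London Math. Soc. **37** (1962), 341–344.
16. G. Malajovich, *Complexity of sparse polynomial solving 2: renormalization*, IMA J. Numer. Anal. **43** (2023).
17. M. E. Muller, *Some continuous Monte Carlo methods for the Dirichlet problem*, Ann. Math. Statist. **27** (1956), 569–589.
18. J. M. Ortega and W. C. Rheinboldt, *Iterative solution of nonlinear equations in several variables*, Academic Press, New York, 1970.
19. J. H. Silverman, *Height estimates for equidimensional dominant rational maps*, J. Ramanujan Math. Soc. **26** (2011), 145–163.
20. S. Smale, *The fundamental theorem of algebra and complexity theory*, Bull. Amer. Math. Soc. (N.S.) **4** (1981), 1–36.
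21. R. A. Tapia, *A general approach to Newton's method for Banach space problems with equality constraints*, Bull. Amer. Math. Soc. **80** (1974), 355–360.
22. S. Telen, M. Van Barel and J. Verschelde, *A robust numerical path tracking algorithm for polynomial homotopy continuation*, SIAM J. Sci. Comput. **42** (2020), A3610–A3637.
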